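# Pairwise Ranking with Graded Feedback: The Dimension a Dot Product Needs to Replace a Neural Scorer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommender can score a user–item pair with a dot product or with a neural network applied to the two embeddings. We ask how large the embeddings of a dot product must be for it to reproduce the preferences of a network of constant size. For $n$ users, $n$ items and ReLU networks with $k$-dimensional embeddings, the answer is $n^{1-1/k}$ up to logarithmic factors, once the feedback has $\max\{3,2k-3\}$ grades. Four hidden units attain this bound, on data whose every binarization is fitted by a dot product of constant dimension. With polynomially many users, three grades already force a dimension almost linear in the number of items. We also exhibit three-grade data on which no dot product of dimension below a power of $n$ improves noticeably on the zero predictor in pairwise logistic loss. The lower bounds allow arbitrary learned embeddings, with no condition on norm, margin or precision.

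## 1 Introduction

Collaborative filtering represents users and items by vectors, and orders the items for each user by a score computed from these vectors. The choice of score determines both what the system can express and how cheaply it can retrieve items.

Two choices dominate. Matrix factorization uses the dot product [2], while neural collaborative filtering uses a learned function [3]. RecNet, introduced by Sidana et al. [1], uses both. It applies a dense ReLU layer to the element-wise product of the embeddings, and it asks this network and the dot product to respect the same pairwise preferences. The experiments of [1] binarize five-star ratings and often favour very small embeddings. Later comparisons found well-tuned dot products hard to beat [4].

This leaves a basic question. Can a small network produce preferences that no dot product of reasonable dimension can follow? Showing that its score matrix is far from low rank does not answer it, because the dot product may learn new embeddings and distort each user's scores by any increasing map.

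We answer the question for graded feedback, such as *ignored, clicked, purchased* or star ratings. The contributions are:

1. the optimal exponent of the dimension needed to replace a constant-size network by a dot product;
2. an almost linear lower bound with only three grades, on data whose binarizations need constant dimension;
3. a polynomial lower bound for achieving any nontrivial value of the logistic ranking loss used in training.

Section 2 introduces the framework, the results and the construction. Section 3 discusses earlier work, and Section 4 concludes with the remaining gaps. Proofs are in the Appendix.

## 2 Graded user preferences and the capacity of the dot product

Let $\mathcal U=\{1,\dots,N\}$ index the users and $\mathcal I=\{1,\dots,M\}$ the items. A *feedback matrix with $L$ grades* is an $N\times M$ matrix $Y$ taking at most $L$ values. User $u$ prefers $i$ to $i'$ when $Y_{ui}>Y_{ui'}$, and items of equal grade are not compared. The training triplets are
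$$S=\{(i,u,i'):Y_{ui}>Y_{ui'}\}.$$
The setting of [1] is $L=2$. A *binarization* of $Y$ is a matrix $\mathbf 1[Y_{ui}\ge\theta]$.

### 2.1 Ranking objective

**Definition 1.** The *dot-product dimension* $\dim(Y)$ is the least $r$ for which there are vectors $\mathbf P_u,\mathbf Q_i\in\mathbb R^r$ such that
$$\langle \mathbf P_u,\mathbf Q_i\rangle>\langle \mathbf P_u,\mathbf Q_{i'}\rangle\qquad\text{for all }(i,u,i')\in S.$$

Item biases, cosine similarity and Euclidean distance are all covered at the cost of at most one extra dimension.

A score $s_{ui}$ *generates* $Y$ if $Y_{ui}>Y_{u'i'}$ implies $s_{ui}>s_{u'i'}$, that is, if $Y$ is obtained by thresholding $s$. A RecNet has scores
$$s_{ui}=g(\mathbf U_u\odot\mathbf V_i),\qquad \mathbf U_u,\mathbf V_i\in\mathbb R^k,$$
where $\odot$ is the element-wise product and $g$ is a feed-forward ReLU network with biases. Let $D_{k,h,L}(N,M)$ be the largest $\dim(Y)$ among $L$-grade matrices generated by a RecNet with at most $h$ hidden units, of any depth.

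Throughout, the positive constants $c,C$ depend only on the fixed parameters $k,h,L$.

**Theorem 1.** *Let $k\ge2$, $h\ge4$, $L\ge3$ and $\kappa=\min\{k,\lfloor (L+3)/2\rfloor\}$. For all sufficiently large $n=\min\{N,M\}$,*
$$c\,\frac{n^{1-1/\kappa}}{\log n}\;\le\; D_{k,h,L}(N,M)\;\le\; C\,n^{1-1/k}\log^3 n .$$
*The exponents agree whenever $L\ge 2k-3$. The lower bound is attained with one hidden layer of four units, by a matrix whose binarizations all have dimension at most $k(k+3)/2$.*

When there are more users than items, three grades suffice for an exponent close to one.

**Theorem 2.** *Fix $m\ge3$ and let $k=m^2+1$. For every sufficiently large prime $p$ there is a three-grade matrix $Y$, with $M=p^m$ items and at most $M^C$ users, such that*
$$\dim(Y)\ge c\,M^{1-2/m}.$$
*It is generated by a RecNet with four hidden units and $k$-dimensional embeddings, and its binarizations have dimension at most $k(k+3)/2$.*

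The proofs are in Appendices B and C. Three consequences are worth noting.

- On square three-grade data, the worst-case dimension is $n^{1/2}$ for $k=2$ and $n^{2/3}$ for $k=3$, up to logarithms. For five-star ratings and $k=4$ it is $n^{3/4}$.
- Binarizing ratings can lower the required dimension from almost linear to constant. The success of small embeddings on binarized data therefore gives no guarantee for the original ratings.
- At logarithmic precision, three is the least number of grades that permits a polynomial separation. The instances of Theorem 1 need only $O(\log n)$ bits per parameter. With two grades and this precision, each row of $Y$ is a Boolean function of constantly many halfspaces. The rational approximation argument of [6] then gives $\dim(Y)=O(\log^k n)$.

### 2.2 A neural network that the dot product cannot follow

Write $\sigma(t)=\max\{t,0\}$. For $0<\eta<1$ consider the four-unit network
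$$\phi(t)=-\sigma(t+2\eta)+2\sigma(t+\eta)-2\sigma(t-\eta)+\sigma(t-2\eta).\tag{1}$$
It has a peak at $\eta$, a trough at $-\eta$, and vanishes for $|t|\ge2\eta$.

Let $t_{ui}$ be an affine function of an item vector in $\mathbb R^d$, with coefficients depending on $u$. Fix $J\ge1$, put $\delta_j=\eta^j/2$, and define $Y_{ui}\in\{-J,\dots,J\}$ by
$$Y_{ui}\ge j\iff|t_{ui}-\eta|\le\delta_j,\qquad Y_{ui}\le -j\iff|t_{ui}+\eta|\le\delta_j\qquad(1\le j\le J).\tag{2}$$
We call $Y$ a *slab matrix over $\mathbb R^d$*. It is generated by $\phi(t_{ui})$. All our lower bounds use slab matrices.

The mechanism is as follows. A user's scores on the neutral items lie between the scores on two thin neighbouring slabs. The score must therefore oscillate at scale $\eta$, with an amplitude comparable to its range over almost the whole catalogue. Different users oscillate in different directions, and a space of small dimension cannot contain all these oscillations.

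The obstacle is that scores on the slabs may be arbitrarily large and uneven. In Theorem 1 we control them with the nested grades. In Theorem 2 we show that a low-dimensional space, after reweighting the items, has no function concentrated on a typical slab.

The particular weights in (1) are not essential.

**Proposition 1.** *Let $Y$ be a slab matrix over $\mathbb R^d$.*

1. *Every binarization of $Y$ has dimension at most $d(d+3)/2$.*
2. *$Y$ is generated by a maximum of two dot products, $\max\{\langle \mathbf U_u,\mathbf V_i\rangle,\langle \mathbf U'_u,\mathbf V_i\rangle\}$, in dimension $(d+1)(d+2)/2$.*
3. *Let $g(\xi)=\sum_{j\le h}c_j\sigma(\langle\omega_j,\xi\rangle+\beta_j)$ on $\mathbb R^K$, with $K\ge5d+9$, all $c_j\neq0$, and at least two $c_j$ of each sign. For Lebesgue-almost every $(\omega_j,\beta_j)_{j\le h}$, every such $Y$ is generated by this fixed $g$ with suitable embeddings.*

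The proof is in Appendix E. The separations thus hold for retrieval with two vectors per user, and for almost every frozen dense layer with outputs of both signs as above.

### 2.3 The training loss

The embedding loss of [1], without its nonnegative regularizer, is
$$\mathcal L_p(\mathbf P,\mathbf Q)=\frac1{|S|}\sum_{(i,u,i')\in S}\log\left(1+e^{-\langle \mathbf P_u,\mathbf Q_i-\mathbf Q_{i'}\rangle}\right).$$
The zero embedding has loss $\log2$. A network that generates $Y$ can make its own logistic loss arbitrarily small by scaling its output.

**Theorem 3.** *Fix $k\ge2$. For large $n$ there is a three-grade $n\times n$ slab matrix over $\mathbb R^k$, generated by a RecNet with four hidden units and $k$-dimensional embeddings, such that*
$$\inf_{\mathbf P,\mathbf Q}\mathcal L_p(\mathbf P,\mathbf Q)\ge\log2-o(1),$$
*where the infimum is over all embeddings of dimension $r\le n^{\frac12-\frac1{k+1}}/\log^3n$.*

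The proof is in Appendix D. Two remarks delimit this result.

- The two terms of the RecNet objective can disagree completely. The network term can approach zero while the dot-product term stays at its trivial value, even with separate and much larger embeddings.
- The statement fails for the fraction of misordered triplets. Divide the item space into cubes of side $\varepsilon$. Score an item by $t_{ui}$ if its cube meets one of the user's slabs, and by $0$ otherwise. On the same data, this dot product of dimension $O(\varepsilon^{-k})$ misorders a fraction $O(\varepsilon)+o(1)$ of the triplets. The logistic loss cannot exploit such a solution.

## 3 Related work

### 3.1 Neural and multi-vector scores

Jayaram [7] and Jayaram et al. [8] prove dimension lower bounds for approximating the *values* of multi-vector similarities. Rozonoyer et al. [10] show that realizing all permutations of a catalogue needs nearly linear dimension. Agarwal et al. [9] separate multi-vector from single-vector retrieval at the level of orderings. Their models grow with the instance, and their bound is subpolynomial in the size of the matrix.

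To our knowledge, no polynomial lower bound was known for a ReLU scorer of constant size and a bounded number of grades.

### 3.2 Sign-rank and ordinal embeddings

For two grades, $\dim(Y)$ is within one of the sign-rank. Forster's theorem [11] gives dimension about $\sqrt n$ for the Hadamard matrix, which a RecNet generates with $k$ and $h$ of order $\log n$. The growth of sign-rank under intersection is studied in [12, 14]. Bun and Juvekar [13] recently proved that the corresponding communication class is not closed under intersection, using halfspaces of growing dimension.

For several grades, Definition 1 is the threshold model of ordinal matrix factorization [5]. Bogomolnaia and Laslier [15] showed that the cyclic preference profile needs dimension $n-1$. A small network can generate that profile, but it has $n$ grades. The idea of placing a user's best items next to the worst is suggested by it.

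The exponent $1-1/k$ and our Fourier estimates come from halfspace discrepancy [17]. Hatami, Hosseini and Lovett [16] used related estimates to separate sign-rank from margin and approximate rank. Those bounds require bounded scores and a margin, neither of which is assumed here.

We also use the reweighting lemma of Cohen et al. [20] and trace moments under limited independence, as in [24]. Our upper bound combines low-crossing paths [19], applied to sign-rank in [18], with random projection [23].

## 4 Conclusion

We determined, up to logarithms, the dimension at which a dot product can replace a constant-size ReLU scorer on feedback with a sufficiently large constant number of grades. It is $n^{1-1/k}$, although each binarization of the hard instances needs only constant dimension. Three grades already give an almost linear bound in the number of items, and a polynomial obstruction for logistic training.

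Some gaps remain. For $3\le L<2k-3$ the exponents in Theorem 1 differ, and we do not know which is correct. We do not claim that the exponents in Theorems 2 and 3 are optimal. The results are worst-case statements, and we have not measured how often the obstruction occurs in real data.

## Appendix

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\hat\psi(\lambda)=\int\psi(t)e^{-2\pi\mathrm i\lambda t}\,dt$.

### A. Three lemmas

For $0<\delta\le\eta/2$ let $I_\delta(x)=[x\eta-\delta,\,x\eta+\delta]$.

**Lemma 1 (test functions).** *There are $R\ge3$ and $\gamma_1,\dots,\gamma_k$, depending only on $k$, with $\sum_l|\gamma_l|\le1/16$, such that*
$$\psi_\delta=\mathbf 1_{I_\delta(1)}-\mathbf 1_{I_\delta(-1)}-\sum_{l=1}^k\gamma_l\mathbf 1_{I_\delta(Rl)}$$
*satisfies $|\psi_\delta|\le1$, $\int\psi_\delta^2\le6\delta$ and $|\hat\psi_\delta(\lambda)|\le C\delta\min\{1,|\eta\lambda|^k\}$.*

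*Proof.* Let $\ell_1,\dots,\ell_k$ be the Lagrange polynomials for the nodes $1,\dots,k$, and put $\gamma_l=\ell_l(1/R)-\ell_l(-1/R)$. These numbers tend to zero as $R\to\infty$, so we fix $R$ large. Every polynomial $q$ of degree less than $k$ satisfies
$$q(1)-q(-1)=\sum_l\gamma_l\,q(Rl).$$
Hence $e^{-2\pi\mathrm i\xi}-e^{2\pi\mathrm i\xi}-\sum_l\gamma_le^{-2\pi\mathrm iRl\xi}$ is bounded and vanishes to order $k$ at $\xi=0$. Its value at $\xi=\eta\lambda$, multiplied by the transform of $\mathbf 1_{[-\delta,\delta]}$, is $\hat\psi_\delta(\lambda)$. The other two bounds hold because the intervals are disjoint. ∎

The intervals $I_\delta(Rl)$ contain only items of grade $0$.

**Lemma 2 (reweighting, [20]).** *Let $F\subset\mathbb R^M$ be a subspace of dimension at most $\rho$, let $0<\varepsilon<1$, and put $\alpha=\rho/(\varepsilon M)$. There is $w\in[0,1]^M$ such that $Z=\{i:w_i<1\}$ has at most $\varepsilon M$ elements, and every $z\in W=\{w\odot f:f\in F\}$ satisfies $\|z\|_\infty^2\le\alpha\|z\|^2$.*

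*Proof.* Write $F=\{(\langle v_i,\theta\rangle)_i:\theta\in\mathbb R^\rho\}$. For $\gamma>0$, minimize
$$\log\det\Sigma-\alpha\sum_i\log x_i,\qquad \Sigma=\gamma I+\sum_ix_iv_iv_i^\top,$$
over $x\in(0,1]^M$. A minimum exists. The derivative in $\log x_i$ is $\tau_i-\alpha$, where $\tau_i=x_iv_i^\top\Sigma^{-1}v_i$. So at the minimum $\tau_i\le\alpha$, with equality if $x_i<1$.

Since $\sum_i\tau_i\le\rho$, at most $\varepsilon M$ of the $x_i$ are below $1$. By Cauchy–Schwarz, $x_i\langle v_i,\theta\rangle^2\le\alpha\,\theta^\top\Sigma\theta$. Let $\gamma\to0$ along a sequence on which $x$ converges, and take $w_i=\sqrt{x_i}$ in the limit. ∎

**Common notation.** Given a dot product of dimension $r$, put $\rho=r+1$. Let $F\subset\mathbb R^M$ be spanned by the $r$ coordinate functions of $i\mapsto\mathbf Q_i$ and the constant function. It contains every user's score vector and all its shifts.

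Let $w,Z,W,\alpha$ be given by Lemma 2, and let $\Pi$ be the orthogonal projection onto $W$. Then $\Pi_{ii}\le\alpha$. For any matrix $\Psi$ with rows $\psi_u$,
$$\sum_u\|\Pi\psi_u\|^2\le\rho\,\|\Psi\|^2.\tag{3}$$

**The random model.** For Theorems 1 and 3, draw $n$ items $(x_i,y_i)$ uniformly from $[0,1]^{k-1}\times[-1,1]$. Draw $n$ users $(a_u,b_u)$ uniformly from $[0,\frac1{4k}]^{k-1}\times[0,\frac14]$. All draws are independent. Put
$$t_{ui}=\langle a_u,x_i\rangle+b_u+y_i .$$
Given the user, $t_{ui}$ has density at most $1/2$, with equality on $[-\frac12,\frac12]$. Given the item, it has density at most $4$.

Consider boundedly many intervals $I\subset[-\frac12,\frac12]$, each of length at least $n^{-1+c}$. By Chernoff's bound, with probability $1-o(1)$,
$$\#\{i:t_{ui}\in I\}=(1+o(1))\frac{n|I|}2\ \text{ for all }u,\qquad \#\{u:t_{ui}\in I\}\le5n|I|\ \text{ for all }i.\tag{4}$$

With probability $1-o(1)$, every $t_{ui}$ is also farther than $\tau=n^{-3}$ from the endpoints of the intervals in (2). Put $\mathbf U_u=(\tau a_u,1+\tau b_u)$ and $\mathbf V_i=(x_i,1+\tau y_i)$. Then
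$$\frac{\langle\mathbf U_u,\mathbf V_i\rangle-1}{\tau}=t_{ui}+\tau b_uy_i.$$
Applying $\phi$ to this quantity gives a four-unit RecNet with $k$-dimensional embeddings that generates (2). Rounding its parameters to $O(\log n)$ bits preserves this.

**Lemma 3 (spectral bound).** *Let $\psi:\mathbb R\to[-1,1]$ be measurable with compact support. Suppose that $\int\psi^2\le v$, that $nv\ge\log n$, and that $|\hat\psi(\lambda)|\le\Lambda|\lambda|^{(k-1)/2}$ for all $\lambda$. In the random model, $\Psi=(\psi(t_{ui}))$ satisfies*
$$\mathbb E\|\Psi\|^2\le C\left(n^2\Lambda^2+nv\log n\right).$$

*Proof.* For $f\in L^2$ supported on the item box, let
$$Kf(a,b)=\int\psi(\langle a,x\rangle+b+y)f(x,y)\,dx\,dy.$$
Its Fourier transform in $b$ is $\hat\psi(\lambda)\hat f(-\lambda a,-\lambda)$. Plancherel's theorem and the substitution $\xi=-\lambda a$ give
$$\iint|Kf|^2=\iint|\hat\psi(\lambda)|^2|\lambda|^{-(k-1)}|\hat f(\xi,-\lambda)|^2\,d\xi\,d\lambda\le\Lambda^2\|f\|_2^2 .$$
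So the kernel $\psi(t)$ has operator norm at most $C\Lambda$ between the two probability spaces.

Rudelson's lemma [21] states that, for vectors $X_1,\dots,X_n$ in a Hilbert space and independent random signs $\epsilon_i$,
$$\mathbb E\Big\|\sum_i\epsilon_iX_i\otimes X_i\Big\|\le C\sqrt{\log n}\,\max_i\|X_i\|\,\Big\|\sum_iX_i\otimes X_i\Big\|^{1/2}.$$
By symmetrization, bounded i.i.d. random vectors therefore satisfy
$$\mathbb E\Big\|\sum_iX_i\otimes X_i\Big\|\le2n\|\mathbb E\,X_1\otimes X_1\|+C\log n\ \mathbb E\max_i\|X_i\|^2.\tag{5}$$

First apply (5) to the functions $X_i(a,b)=\psi(\langle a,x_i\rangle+b+y_i)$ in the $L^2$ space of the user distribution. They have $\|X_i\|^2\le4v$. Their Gram matrix $\Gamma$ thus satisfies $\mathbb E\|\Gamma\|\le C(n\Lambda^2+v\log n)$.

Given the items, the rows $\psi_u$ of $\Psi$ are i.i.d. with second moment matrix $\Gamma$. Given its user, $\|\psi_u\|^2$ is a sum of independent $[0,1]$-valued variables of total mean at most $nv/2$. Hence $\mathbb Ee^{\|\psi_u\|^2}\le e^{nv}$, and $\mathbb E\max_u\|\psi_u\|^2\le nv+\log n$. A second application of (5), to the rows, proves the claim. ∎

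### B. Proof of Theorem 1

**Lower bound.** Duplicating rows or columns reduces the problem to $N=M=n$. Put
$$J=\max\{1,\kappa-2\},\qquad\eta=n^{-1/\kappa}.$$
Then $2J+1\le L$, $n\eta^k\le1$, and $\eta^{-1}/2\le n\delta_J\le\eta^{-2}$.

Take the slab matrix of the random model. Let $\Psi_j=(\psi_{\delta_j}(t_{ui}))$, with rows $\psi_{j,u}$. By Lemma 1, Lemma 3 applies with $v=6\delta_j$ and $\Lambda=C\delta_j\eta^{(k-1)/2}$. Moreover,
$$n^2\Lambda^2\le Cn\delta_j\cdot n\eta^k\le Cn\delta_j.$$
By Markov's inequality, with probability at least $0.9$ for large $n$, the sample satisfies
$$\|\Psi_j\|^2\le Cn\delta_j\log n\qquad(1\le j\le J),\tag{6}$$
together with (4) for all intervals appearing in the $\psi_{\delta_j}$ and the condition on endpoints. Fix such a sample.

Suppose that a dot product of dimension $r$ orders all triplets correctly. Apply Lemma 2 with $\varepsilon=1/(160J)$. For a user $u$, define
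$$T_j=\{i:Y_{ui}\ge j\},\qquad B_j=\{i:Y_{ui}\le-j\},\qquad E_j=T_j\cup B_j,\qquad E_0=\mathcal I.$$
By (4), each interval of $\psi_{\delta_j}$ contains between $n\delta_j/2$ and $2n\delta_j$ items of each user. Each item lies in $E_j$ for at most $20n\delta_j$ users.

Call $u$ *good* if $|Z\cap E_j|\le n\delta_j/4$ for all $j\ge1$. By double counting, at most $80\varepsilon n$ users fail for a given $j$. So at least $n/2$ users are good.

Fix a good user. Shift its score vector $f\in F$ so that $f$ vanishes on some item of grade $0$. Then $f>0$ on $T_1$ and $f<0$ on $B_1$. Put
$$z=w\odot f,\qquad H_j=\max_{i\notin E_j}|f_i|,\qquad A_j=\sum_{i\in E_j}|z_i|.$$
The vector $z$ is nonzero because $T_1\not\subset Z$.

*Step 1: the scores correlate with the test functions.* Consider an item attaining $H_j$. If its score is $H_j$, then $f\ge H_j$ on all of $T_j$. If its score is $-H_j$, then $f\le-H_j$ on all of $B_j$. Each of these sets has at least $n\delta_j/4$ items outside $Z$, so
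$$A_j\ge H_j\,n\delta_j/4.\tag{7}$$
The first two terms of $\psi_{\delta_j}$ contribute exactly $A_j$ to $\langle\psi_{j,u},z\rangle$. The others contribute at most $\frac1{16}\cdot2n\delta_jH_j\le A_j/2$ in absolute value. Therefore
$$A_j\le2\langle\psi_{j,u},z\rangle\le2\|\Pi\psi_{j,u}\|\,\|z\|.\tag{8}$$

*Step 2: the $A_j$ control the norm.* We have $|E_{j-1}|\le4n\delta_j/\eta$ for $1\le j\le J$. By (7),
$$\sum_{i\in E_{j-1}\setminus E_j}z_i^2\le H_j^2|E_{j-1}|\le\frac{64}\eta\cdot\frac{A_j^2}{n\delta_j}.$$
The grades give no upper bound on the innermost set. There Lemma 2 gives
$$\sum_{i\in E_J}z_i^2\le\|z\|_\infty A_J\le\tfrac12\|z\|^2+\tfrac12\alpha A_J^2.$$
Adding these inequalities,
$$\|z\|^2\le\Big(\frac{128}\eta+\alpha n\delta_J\Big)\sum_{j=1}^J\frac{A_j^2}{n\delta_j}.$$

*Step 3: summing over users.* Insert (8), divide by $\|z\|^2$, and sum over the good users. By (3) and (6),
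$$\frac n2\le C\Big(\frac1\eta+\frac{\rho}{n\eta^2}\Big)\rho\log n.$$
With $x=\rho/(n\eta)$, this reads $1\le C(x+x^2)\log n$. Hence $\rho\ge cn\eta/\log n$, which is the lower bound. The claim on binarizations is Proposition 1(1).

**Upper bound.** Label the grades $1,\dots,L$. It suffices to find a matrix of the stated rank within $1/3$ of $Y$ in every entry. This property and the RecNet model are both invariant under transposition, so assume $M=n$.

Fix a user. For each of the $2^h$ activation patterns, the pre-activations and the output are affine in $\mathbf V$. The signs of these pre-activations determine the true pattern, layer by layer. So the grade of an item is determined by its membership in at most $2^h(h+L)$ halfspaces. Halfspaces cut out $O(n^k)$ subsets of the items, so $Y$ has at most $n^C$ distinct rows.

By Chazelle and Welzl [19], any $n$ points in $\mathbb R^k$, $k\ge2$, can be ordered so that every halfspace separates at most $Cn^{1-1/k}$ consecutive pairs. In this order, each row of $Y$ is constant on the parts of a partition into $O(n^{1-1/k}\log n)$ dyadic intervals.

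Index coordinates by dyadic intervals. Let $p_u$ hold the user's grades on its parts and zeros elsewhere. Let $q_i$ indicate the intervals containing $i$. Then
$$Y_{ui}=\langle p_u,q_i\rangle,\qquad\|p_u\|^2\|q_i\|^2\le Cn^{1-1/k}\log^2n.$$
For $0<\epsilon<1$, a Gaussian projection to $\mathbb R^r$ changes $\langle p,q\rangle$ by more than $\epsilon\|p\|\|q\|$ with probability at most $4e^{-c\epsilon^2r}$ [23]. A union bound over the distinct rows and the items shows that $r=Cn^{1-1/k}\log^3n$ suffices. ∎

### C. Proof of Theorem 2

**The instance.** Put $d=m^2$ and index the items by $i\in\mathbb F_{p^m}$. Let $v_i\in\{0,\dots,p-1\}^d$ list the coordinates of $i,i^2,\dots,i^m$ in a basis over $\mathbb F_p$. This is the usual construction of variables with limited independence [25]. By the Vandermonde determinant, any $m+1$ of the vectors $\mathbf V_i=(v_i,1)$ are linearly independent modulo $p$, and hence over $\mathbb Q$.

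For $\mathbf U=(a,b)\in[0,1]^d\times[-dp-1,1]$, put $t_i=\langle a,v_i\rangle+b$. Define a row by (2), with $J=1$, $\eta=1/p$ and $\delta=\eta/2$. Each row is determined by four halfspaces, so there are at most $M^C$ distinct rows. Let $Y$ contain one user for each.

Suppose that a dot product of dimension $r$ orders all triplets correctly. We may assume $\rho\le M/p^2$. Apply Lemma 2 with $\varepsilon=1/4$, so that $\alpha\le1/p$ for large $p$.

Now draw $(a,b)$ uniformly. Let $E$ be its set of items of nonzero grade, and put $\psi=(\psi_\delta(t_i))_i$. Each $t_i$ has constant density on $[-1,1]$. It therefore falls in each interval of $\psi_\delta$ with probability
$$\mu=\frac{\eta}{dp+2}.$$

*Step 1: no vector of $W$ is concentrated on $E$.* The residues $t_i\bmod1$ are uniform and $(m+1)$-wise independent. Indeed, a nontrivial integer combination of at most $m+1$ of the $\mathbf V_i$ is nonzero, so the corresponding character has mean zero.

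Let $E'\supset E$ be the set of items for which $t_i$ is within $3\eta/2$ of an integer. Consider the operator
$$X=\sum_{i\in E'}(\Pi e_i)(\Pi e_i)^\top\quad\text{on }W.$$
The trace of $X^{m+1}$ is a polynomial of degree at most $m+1$ in the indicators of $E'$. Its expectation is therefore the same as for independent indicators of mean $3/p$.

The matrix Chernoff bound [22] says that a sum of independent positive semidefinite matrices in dimension at most $\rho$, each of norm at most $\beta$, whose expectation has norm at most $\nu$, has norm at least $x\ge\nu$ with probability at most $\rho(e\nu/x)^{x/\beta}$. In the independent model we may take $\beta=1/p$ and $\nu=3/p$. The tail is then at most $\rho\,2^{-px}$ for $x\ge17/p$. Integrating it gives
$$\mathbb E\operatorname{tr}X^{m+1}\le C\rho\Big(\frac{\log p}p\Big)^{m+1}\le C\frac{\log^{m+1}p}{p^3}=o(\mu).$$
So the event $\mathcal G=\{\|X\|\le1/2\}$ fails with probability $o(\mu)$. On $\mathcal G$, every $z\in W$ satisfies
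$$\|z\|^2\le2\sum_{i\notin E}z_i^2.\tag{9}$$

*Step 2: the test vector has small covariance.* For $\theta\in\mathbb R^M$, Plancherel's theorem in $b$ gives
$$\mathbb E\langle\psi,\theta\rangle^2\le\frac1{dp+2}\int|\hat\psi_\delta(\lambda)|^2\int_{[0,1]^d}\Big|\sum_i\theta_ie^{2\pi\mathrm i\lambda\langle a,v_i\rangle}\Big|^2da\,d\lambda.$$
The $v_i$ are distinct integer vectors. Substitute $a'=|\lambda|a$ and cover the resulting cube by unit cubes. The inner integral is then at most
$$\big(\lceil|\lambda|\rceil/|\lambda|\big)^d\|\theta\|^2\le2^d\max\{1,|\lambda|^{-d}\}\,\|\theta\|^2.$$
Use the Fourier bound of Lemma 1, with $k=d+1$, for $|\lambda|\le1$. Use $\int\psi_\delta^2\le6\delta$ for $|\lambda|>1$. This gives $\mathbb E\langle\psi,\theta\rangle^2\le C\mu\|\theta\|^2$. Summing over an orthonormal basis of $W$,
$$\mathbb E\|\Pi\psi\|^2\le C\rho\mu.\tag{10}$$

*Step 3: the scores correlate with the test vector.* Shift and rescale the score vector $f$ of the chosen row so that $f\ge1$ on grade $1$, $|f|\le1$ on grade $0$, and $f\le-1$ on grade $-1$. Put $z=w\odot f$. Then
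$$\langle\psi,z\rangle\ge|E\setminus Z|-\sum_l|\gamma_l|\,\#\{i:t_i\in I_\delta(Rl)\}.$$
For large $p$, it follows that
$$\mathbb E\big[\mathbf 1_{\mathcal G}\langle\psi,z\rangle\big]\ge2\mu\cdot\tfrac34M-M\Pr(\mathcal G^c)-\tfrac1{16}\mu M\ge\mu M.$$
On $\mathcal G$, (9) gives $\|z\|^2\le2M$. By (10), the left side is thus at most $C\sqrt{M\rho\mu}$. Hence $\rho\ge c\mu M\ge cM/p^2=cM^{1-2/m}$. The claim on binarizations is Proposition 1(1). ∎

### D. Proof of Theorem 3

Use the random model with $J=1$ and
$$\theta=n^{-1/(k+1)},\qquad\eta=\theta^2/\log n,\qquad\delta=\eta/2.$$
Let $\psi^0=\mathbf 1_{I_\delta(1)}-\mathbf 1_{I_\delta(-1)}$. Let $\chi$ be its orthogonal projection in $L^2[-\theta,\theta]$ onto polynomials of degree less than $k$, extended by zero.

Since $\int\psi^0=0$, all moments of $\psi^0$ in the variable $t/\theta$ are $O(\eta^2/\theta^2)$. Hence $\|\chi\|_\infty\le C\eta/\log n$. The function $\psi=(\psi^0-\chi)/2$ has $k$ vanishing moments, support in $[-\theta,\theta]$ and $L^1$ norm $O(\eta)$. So
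$$|\hat\psi(\lambda)|\le C\eta\min\{1,|\theta\lambda|^k\}.$$
Apply Lemma 3 with $v=C\eta$ and $\Lambda=C\eta\theta^{(k-1)/2}$. Since $n\eta\theta^{k-1}\le1$, we can fix a sample with $\|\Psi\|^2\le Cn\eta\log n$ that also satisfies (4) and the condition on endpoints.

Take any dot product of the stated dimension, and apply Lemma 2 with $\varepsilon=\log^{-2}n$. By (3), (4) and Markov's inequality, all but $O(n/\log n)$ users satisfy
$$|Z\cap E_1|\le\frac{n\delta}{\log n},\qquad\|\Pi\psi_u\|^2\le C\rho\eta\log^2n,$$
where $E_1$ is the user's set of items of nonzero grade. Fix such a user. All error terms below are uniform over these users and over the dot product.

For $z\in W$, the inequality $\|z\|^2\le\|z\|_\infty\|z\|_1$ gives $\|z\|\le\sqrt\alpha\,\|z\|_1$. Hence
$$|\langle\psi^0_u,z\rangle|\le C\Big(\rho\sqrt{\eta/n}\,\log^2n+\frac\eta{\log n}\Big)\|z\|_1=o(\eta)\,\|z\|_1.\tag{11}$$

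Let $\nu_+,\nu_0,\nu_-$ be the probability measures proportional to $w$ on the user's three grades. The total weights of these grades are $m_\pm=(1+o(1))n\delta$ and $m_0=(1-o(1))n$. Shift the score vector $f$ so that $\mathbb E_{\nu_0}f=0$, and put $z=w\odot f$.

Draw $(i,i')$ from the equal mixture of $\nu_+\times\nu_0$ and $\nu_0\times\nu_-$. Put $\Delta=f_i-f_{i'}$ and $D=\mathbb E|\Delta|$. Jensen's inequality and the triangle inequality give
$$\mathbb E_{\nu_+}|f|+\mathbb E_{\nu_-}|f|\le2D,\qquad\mathbb E_{\nu_0}|f|\le4D.$$
Thus $\|z\|_1\le4nD$. Also,
$$\langle\psi_u^0,z\rangle=m_+\mathbb E_{\nu_+}f-m_-\mathbb E_{\nu_-}f=n\delta\,\big(2\,\mathbb E\Delta+o(1)D\big).$$
By (11), $|\mathbb E\Delta|\le o(1)D$.

Now $\log(1+e^{-x})=\log2-x/2+\log\cosh(x/2)$. By convexity,
$$\mathbb E\log(1+e^{-\Delta})\ge\log2-o(1)D+\log\cosh(D/2)\ge\log2-o(1),$$
where the last bound is uniform in $D\ge0$.

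The loss is nonnegative and $w\le1$. So the user's triplets contribute at least
$$2m_0\min\{m_+,m_-\}\,(\log2-o(1))=(2-o(1))\,n^2\delta\log2.$$
Sum over the $(1-o(1))n$ such users and divide by $|S|=(2+o(1))n^3\delta$. ∎

### E. Proof of Proposition 1

(1) Each nonconstant binarization is ordered correctly by $-(t_{ui}-\eta)^2$ or by $(t_{ui}+\eta)^2$. These are quadratic polynomials in the item vector, and there are $d(d+3)/2$ nonconstant monomials.

(2) Put
$$B_{ui}=(t_{ui}+\eta)^2,\qquad A_{ui}=A_0-\Gamma\big((t_{ui}-\eta)^2-\delta_1^2\big),$$
with $A_0>\max B_{ui}$. On pairs of positive grade, $A_{ui}\ge A_0$ and $A_{ui}$ decreases with $|t_{ui}-\eta|$. Since the matrix is finite, a large $\Gamma$ makes $A_{ui}<0$ on all other pairs, and $B$ orders those pairs correctly. So $\max\{A,B\}$ generates $Y$. Both are dot products with the vector of monomials of degree at most two.

(3) Write (1) as $\sum_{j=1}^4e_j\sigma(t-b_j)$. Renumber the units so that $e_j/c_j>0$ for $j\le4$. For almost all weights, there is a point $\xi^0$, supported on the first four coordinates, at which exactly units $1,\dots,4$ have zero pre-activation. For small $\zeta$,
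$$g(\xi^0+\zeta)=g(\xi^0)+\langle\omega',\zeta\rangle+\sum_{j\le4}c_j\sigma(\langle\omega_j,\zeta\rangle),$$
where $\omega'$ is the sum of $c_j\omega_j$ over the other units active at $\xi^0$. On the first four coordinates, set $\mathbf U_u=\xi^0$ and let all entries of $\mathbf V_i$ equal $1$.

Assign five further coordinates to each of the $d+1$ item features, including the constant feature, and repeat that feature there in $\mathbf V_i$. Set the unused coordinates to zero. For almost all weights, the restrictions of $\omega_1,\dots,\omega_4$ to each block are linearly independent, together with that of $\omega'$ if some other unit is active.

We can therefore choose the user's coordinates, block by block and proportional to $\epsilon$, so that for every item
$$\langle\omega',\zeta\rangle=0,\qquad\langle\omega_j,\zeta\rangle=\epsilon\,\frac{e_j}{c_j}\,(t_{ui}-b_j)\quad(j\le4).$$
For small $\epsilon>0$ the score is $g(\xi^0)+\epsilon\phi(t_{ui})$, which generates $Y$. ∎
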